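# Schemata of Formulae with Quantifiers over Inductive Sorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier showed that (semi-)decidability carries over from a base logic to schemata of formulae defined by induction on an algebraic structure, provided that no quantifier ranges over this structure. We extend their theorem to schemata with such quantifiers, with equality and any number of alternations. As before, a base formula may depend on only one index. In addition, a quantifier block leaves at most one variable free, and its constructor terms are flat and contain all its variables. The base logic is assumed closed under Boolean connectives and under quantification over non-inductive sorts. For a propositional base, satisfiability is EXPSPACE-complete for the new class and NEXPTIME-complete for the original one.

## 1 Introduction

We study schemata of formulae whose indices may be quantified. Consider the following definition on lists, where $p$ is a property expressed in some base language:

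$$\mathit{all}^p_{\mathit{nil}}\to\top,\qquad \mathit{all}^p_{\mathit{cons}(x,y)}\to p(x)\wedge \mathit{all}^p_y .$$

The equivalence

$$\forall x\,(p(x)\Rightarrow q(x))\ \Leftrightarrow\ \forall y\,(\mathit{all}^p_y\Rightarrow \mathit{all}^q_y)$$

is valid. Its left-to-right half can be checked by the procedure of Echenim and Peltier [10], since negating it turns $y$ into a parameter. The other half has a hypothesis about *all* lists, so it cannot be written in their logic, a limitation noted in [10, Example 5]. The same holds for the formula

$$\forall y\,\bigl(d_y\Rightarrow\exists x\,(p(x)\wedge d_{\mathit{cons}(x,y)})\bigr),$$

which asks for a witness above each list satisfying $d$, and for the cardinality bound $\forall y,z\,(d_y\wedge d_z\Rightarrow y\simeq z)$.

We define a logic containing all these formulae. It keeps the semantic assumptions of [10], including non-free constructors, and the restriction to one index per base formula. Quantifier blocks may be nested at will, provided that each leaves at most one variable free and uses only flat constructor terms containing all its variables. We prove three results.

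1. Every closed schema is equisatisfiable with a computable finite disjunction of *census formulae*, which count the solutions of base formulae. Hence decidability and semi-decidability carry over from every base language closed under Boolean connectives and quantification over non-inductive sorts (Corollary 1).
2. For a propositional base, satisfiability is EXPSPACE-complete, already with two variables (Theorem 4).
3. For the schemata of [10], closure under quantification is unnecessary and the reduction takes nondeterministic exponential time. The propositional case is NEXPTIME-complete (Theorem 5). Termination is proved in [10] by a well-quasi-ordering argument, without a complexity bound.

The main difficulty is that the domain is fixed by the constructors. A universal quantifier constrains every term, and equality can limit the number of terms with a given property. Changing the properties of one element therefore affects the terms built on it and may violate such a limit. We isolate a finite part of a model that contains all the scarce elements, shrink it, and show that the rest of the domain can imitate some of its members.

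### Related Work

Other decidable classes of schemata [1, 2, 5] are indexed by numbers. The calculus of [6] represents schematic refutations and is not a decision procedure. We know of no extension of the transfer theorem of [10] to quantified indices.

The closest decidability results with quantification over all terms concern set constraints. Charatonik and Pacholski proved NEXPTIME-completeness for Boolean set constraints with projections [9], and treated equality tests together with restricted projections in [8]. Our logic allows unrestricted projections and equality together. It also allows joint constraints on terms such as $f(x,y)$, $f(y,x)$ and $g(x,y)$, and a base theory. The automata of [3] run on a single finite term, and the logics of [14] quantify over the positions of a word or a tree.

Several ideas are borrowed. Our conditions on blocks are a form of those defining the uniform one-dimensional fragment [12, 13], which is interpreted over arbitrary relational structures. Tables, kings and the cyclic use of three groups of witnesses come from [11, 13]. Shrinking a shared term by keeping its earliest nodes and shortening the paths between them underlies [8, 9] and Charatonik's NP bound for DAG automata [7]. Lemma 1 is a version of this idea, and for free constructors and a propositional base Theorem 5 is close to [7].

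The proofs are given in the Appendix.

## 2 A Logic for Quantified Schemata

The signature has finitely many sorts, divided into *inductive* sorts and *data* sorts. It has finitely many *constructors*, whose ranges are inductive. Its *base symbols* are predicates, or functions whose range is a data sort, and their arguments may have any sort. An interpretation gives values to the sorts, constructors and base symbols. We also use a set $\mathcal D$ of further monadic predicates, written $d_t$. An *expansion* of an interpretation gives values to these as well.

**Definition 1** (after [10, Definitions 4–6]). A class $\mathfrak I$ of interpretations is *schematizable* if the following hold for every $I\in\mathfrak I$.

1. Every inductive element is obtained from data elements by finitely many applications of constructors.
2. For constructors $f,g$ with the same range, $f^I(\vec a)=g^I(\vec b)$ iff $\Delta^{f,g}(\vec a,\vec b)$. Here $\Delta^{f,g}(\vec x,\vec y)$ is a given positive Boolean combination of equations between variables, which implies that $\vec x$ and $\vec y$ have the same set of values.
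3. If $\lambda$ is a sort-preserving map on the domain that fixes all data elements, then $\lambda(I)\in\mathfrak I$. Here $\lambda(I)$ has the domain and constructors of $I$, and interprets each base symbol $p$ by $p^{\lambda(I)}(\vec e)=p^I(\lambda(\vec e))$.

We fix such a class. If $e=f^I(\vec a)$, then by Condition 2 the set $\mathrm{ch}(e)$ of components of $\vec a$ depends only on $e$. Data elements have *depth* 0. The depth of an inductive element $e$ is one more than the largest depth in $\mathrm{ch}(e)$, with $\max\emptyset=0$.

A *base formula* is built from base symbols and equality on data sorts, and has no quantifier over an inductive sort. Free variables play the role of parameters. We fix a *base language* $\mathfrak B$: a set of base formulae that contains the equations between data variables and is closed under Boolean connectives and renaming of variables.

The only inductive terms of a base formula are free variables, and they occur as arguments of base symbols. Hence, for every base formula $\beta$,

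$$\lambda(I)\models\beta(\vec e)\quad\text{iff}\quad I\models\beta(\lambda(\vec e)).\tag{1}$$

**Definition 2.** For a finite set $X$ of variables, an *$X$-term* is a variable of $X$ or a term $f(x_1,\dots,x_k)$, where $f$ is a constructor and $\{x_1,\dots,x_k\}=X$. *Schemata* are either *closed* or *open*, the latter having one free variable. They are defined together with *matrices*.

- The formulae of $\mathfrak B$ with at most one free variable, and the atoms $d_x$, are schemata.
- An *$X$-matrix* is a Boolean combination of closed schemata, equations between variables of $X$, and expressions $\chi(t)$, where $\chi$ is an open schema and $t$ is an $X$-term of the appropriate sort.
- If $\psi$ is an $X$-matrix and $\vec y$ lists all the variables of $X$, or all but one, then the *block* $\exists\vec y\,\psi$ is a schema. The remaining variable, if any, is its free variable.

A closed schema is *satisfiable* if it holds in an expansion of some $I\in\mathfrak I$.

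Both $X$ and $\vec y$ may be empty, so Boolean connectives and universal blocks are available. The size $|\phi|$ of a schema includes the constructor profiles and the formulae $\Delta^{f,g}$. *Exponential* means $2^{|\phi|^{O(1)}}$.

In the *propositional case* there are no data sorts, the base symbols are monadic predicates, and $\mathfrak I$ consists of all their interpretations over one algebra satisfying Conditions 1 and 2.

*Example 1.* Consider a first-order sentence, with any quantifier prefix, whose atoms are equations between variables and open schemata applied to variables. By the normal form for monadic logic with equality [4], it is effectively equivalent to a Boolean combination of sentences $\exists^{\ge k}x\,\chi(x)$, with $\chi$ an open schema. These sentences are blocks, so our decidability results cover it.

*Example 2.* Set constraints are encoded with one symbol of $\mathcal D$ per set expression. For instance, $\forall x\,(d'_x\Leftrightarrow\exists y\,d_{f(x,y)})$ makes $d'$ the first $f$-projection of $d$.

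**Definition 3.** A *quantifier-free schema* is a matrix $\psi_0$ without blocks or constructors, together with one rule $d_{f(\vec x)}\to\psi$ for each symbol $d$ in use and each constructor $f$ of its sort, which must be inductive. We require the following.

- The variables $\vec x$ are distinct, and $\psi$ is an $\{\vec x\}$-matrix without blocks whose only possible constructor term is $f(\vec x)$.
- For a fixed order on $\mathcal D$, an atom $d'_{f(\vec x)}$ occurs in $\psi$ only if $d'<d$.
- Every $I\in\mathfrak I$ has an expansion satisfying the rules. This is automatic for free constructors.

It is identified with the conjunction of the existential closure of $\psi_0$ and the sentences $\forall\vec x\,(d_{f(\vec x)}\Leftrightarrow\psi)$.

These are the schemata of [10], and their base formulae may still contain quantifiers. We read the conditions of [10] as its procedure uses them. Unfolding turns all the variables of a rule into parameters, and the base solver receives conjunctions of base formulae, their negations and disequations.

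## 3 Proof Procedure

Fix a closed schema $\phi$, which we may assume to be a block. Its subschemata are identified up to renaming of their free variable. Let $m\ge1$ be the number of its blocks, and let $n\ge2$ bound the arities of the constructors and the sizes of the sets $X$. A sort is *relevant* if it is inductive, occurs in a constructor profile, or is the sort of a variable in one of the sets $X$. From now on, *element* means an element of a relevant sort, and all maps preserve sorts.

A *colour* is a relevant sort together with a set of open subschemata whose free variable has this sort. Its *type* is the conjunction of the open base subschemata of that sort, each negated if it is not in the colour. Let $Q$ be the set of colours, which has exponential size, and put

$$c=10mn|Q|,\qquad N=c^{|Q|+4}.$$

Let $S$ be a finite sorted set. A *slot over $S$* is an expression $f(\vec a)$ whose set of arguments is exactly $S$, taken modulo the equivalence generated by the formulae $\Delta^{f,g}$. If $S$ lies in an interpretation, its slots correspond bijectively to the elements $e$ with $\mathrm{ch}(e)=S$. A *table* on $S$, where $|S|\le n$, gives a colour to each element of $S$ and each slot over $S$. A bijection $S\to S'$ induces a bijection of slots, so tables can be *copied* along it.

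Let $v$ assign truth values to the closed subschemata. A table on $S$ and a surjection $\eta:X\to S$ give a truth value to every $X$-matrix of $\phi$. Equations are evaluated through $\eta$ and closed schemata through $v$. The expression $\chi(t)$ is true iff $\chi$ belongs to the colour of the element or slot $\eta(t)$.

The table *realizes* a closed block if some $\eta$ makes its matrix true. For an open block $\chi$, it realizes $(a,\chi)$ if some such $\eta$ sends the free variable to $a$. The *demands* are the closed blocks true under $v$, and the pairs $(a,\chi)$ such that $\chi$ is an open block in the colour of $a$. A table is *legal* if it realizes only demands. Copies of legal tables are legal.

A *birth function* on a finite sorted set $U$ assigns to each inductive $u\in U$ a slot over some $S_u\subseteq U$, called its *birth*. It must be injective, and $U$ must have an enumeration in which the members of $S_u$ precede $u$.

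**Definition 4.** A *core* consists of a valuation $v$ making $\phi$ true, a finite coloured set $U$ with a birth function, a set $G\subseteq Q$, and a table on each $S\subseteq U$ with $|S|\le n$ that agrees with the colours of $U$. An element $a\in U$ is *clean* if all slots over sets containing $a$ have colours in $G$. We require:

- **(C1)** All tables are legal, and every demand is realized by one of them.
- **(C2)** The birth of $u$ has the colour of $u$, and every slot that is not a birth has a colour in $G$.
- **(C3)** Each colour in $G$ is carried by at least $n$ clean elements.

The colours in $G$ are those that may be reused without limit outside $U$.

**Definition 5.** A *census formula* is a conjunction of closed formulae of $\mathfrak B$, formulae $\exists x\,\theta(x)$ with $x$ inductive, and formulae $\exists^{\ge k}x\,\theta(x)$ or $\exists^{=k}x\,\theta(x)$ with $x$ of a data sort. Here $\theta(x)\in\mathfrak B$ has no other free variable, and $k$ is written in binary. The *census of a core* has the following conjuncts:

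- each closed base subschema or its negation, according to $v$;
- $\exists x\,\theta(x)$, for each type $\theta$ of an inductive element of $U$;
- for each type $\theta$ of a relevant data sort, $\exists^{\ge k}x\,\theta(x)$ if some colour in $G$ has type $\theta$, and $\exists^{=k}x\,\theta(x)$ otherwise, where $k$ is the number of elements of $U$ of type $\theta$.

The procedure builds a core nondeterministically, keeping a *pool* of unused slots.

> 1. Guess $G$ and a valuation $v$ making $\phi$ true. Start with $U$ and the pool empty, and call $\mathrm{Visit}(\emptyset,\emptyset)$.
> 2. Repeat at most $N$ times: create an element $e$ and guess its colour. If $e$ is inductive, remove a slot of this colour from the pool and make it the birth of $e$ (fail if there is none). Call $\mathrm{Visit}(\{e\},U)$ and add $e$ to $U$.
> 3. If all demands have been realized, all slots in the pool have colours in $G$, and (C3) holds, output the census. Otherwise fail.
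>
> $\mathrm{Visit}(S,Y)$, with $Y$ passed by value:
>
> - Guess a legal table on $S$ that agrees with the colours of $S$. Record what it realizes and add its slots to the pool. If one of them has a colour outside $G$, mark the members of $S$ as not clean.
> - If $|S|<n$, then while $Y\ne\emptyset$, remove some $y$ from $Y$ and call $\mathrm{Visit}(S\cup\{y\},Y)$.

## 4 Properties of the Proof Procedure

We begin with soundness: if all outputs are unsatisfiable, so is $\phi$.

**Theorem 1.** *If $\phi$ holds in an expansion of $I\in\mathfrak I$, then $I$ satisfies the census of some core with at most $N$ elements.*

Completeness is the converse.

**Theorem 2.** *If $I\in\mathfrak I$ satisfies the census of a core, then $\phi$ holds in an expansion of some $\lambda(I)$.*

Although $N$ is doubly exponential, the core need not be stored.

**Theorem 3.** *The procedure terminates, and its outputs are exactly the censuses of the cores with at most $N$ elements. They have exponential length and can be produced in nondeterministic exponential space.*

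Together these give the transfer theorem.

**Corollary 1.** *Let $\mathfrak I$ be schematizable and let $\mathfrak B$ be a base language.*

1. *Satisfiability is decidable for closed schemata iff it is decidable for census formulae.*
2. *If $\mathfrak B$ is closed under quantification over data sorts and has a decidable satisfiability problem, then satisfiability is decidable for closed schemata. This closure is not needed for schemata with no relevant data sort.*

*Both statements also hold for semi-decidability of unsatisfiability, and for semi-decidability of satisfiability.*

The space bound is optimal.

**Theorem 4.** *In the propositional case, satisfiability of closed schemata is EXPSPACE-complete. Hardness holds with two variables and a fixed set of free constructors.*

For the original class, exponential time suffices.

**Theorem 5.** *Let $\mathfrak I$ be schematizable and let $\mathfrak B$ be any base language. There is a nondeterministic exponential-time algorithm that, given a quantifier-free schema, outputs formulae of $\mathfrak B$ such that the schema is satisfiable iff some output is. In particular, if satisfiability for $\mathfrak B$ is in NP, then it is in NEXPTIME for quantifier-free schemata. In the propositional case it is NEXPTIME-complete.*

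Finally, the restrictions on terms and base formulae cannot simply be removed.

**Proposition 1.** *Satisfiability becomes undecidable in the propositional case if the constructor terms of an $X$-matrix may (i) omit a variable of $X$, or (ii) have depth two. (iii) It becomes undecidable over Presburger arithmetic if a base formula may contain two distinct inductive terms.*

## 5 Conclusion

The transfer theorem of [10] survives the addition of quantifiers over inductive sorts, in the form of Definition 2, exactly when census formulae can be decided. In the propositional case the complexity rises from NEXPTIME to EXPSPACE. Our procedure is designed for worst-case bounds, and a goal-directed calculus for the same logic remains to be developed.

## Appendix

## A Proof of Theorem 1

Let $r$ colour the elements of $I$, and let $\ell\ge c^2$. For each colour, choose $\ell$ elements of least depth with that colour, or all of them if there are at most $\ell$. The chosen elements are the *kings* and form a set $K$. The others are *commoners*. Thus each commoner has $\ell$ kings of its colour, none deeper than itself.

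**Lemma 1.** *Let $\mathcal F$ be a family of sets of elements that contains $\mathrm{ch}(a)$ for every inductive king $a$. Let $M\supseteq K\cup\bigcup\mathcal F$ satisfy $|\mathcal F|+|M|\le c\ell$. Then there are a set of elements $U\supseteq M$ with $|U|\le c^2\ell$ and a birth function on $U$ with the following property. For each inductive $u\in U$ there is an element $\bar u$ of $I$ of the same colour, equal to $u$ if $u\in M$, such that one of the following holds.*

- *(a) The birth of $u$ is the slot $\bar u$ over $S_u=\mathrm{ch}(\bar u)$, and this set belongs to $\mathcal F$ or contains at most one commoner.*
- *(b) The birth of $u$ is the image of the slot $\bar u$ under a colour-preserving bijection $\mathrm{ch}(\bar u)\to S_u$. Neither set is in $\mathcal F$, we have $S_u\subseteq K$, and $S_u\ne S_{u'}$ for all $u'\ne u$.*

*Proof.* If $e$ is inductive, $\mathrm{ch}(e)\notin\mathcal F$ and $\mathrm{ch}(e)$ contains exactly one commoner, let $\pi(e)$ be that commoner. Call all other elements *terminal*. Since $\pi$ decreases depth, the closure $V$ of $M$ under $\pi$ is a union of $|M|$ finite paths. Add these paths one at a time. Each contributes at most one terminal element, and at most one new element with several $\pi$-preimages in $V$.

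Call $u\in V$ *plain* if it is not in $M$, is not terminal, and has only one preimage in $V$. At most $3|M|$ elements of $V$ are not plain. The plain elements split into maximal chains $u_1,\dots,u_k$ with $u_{i+1}=\pi(u_i)$. In such a chain, $\pi(u_k)$ is not plain and $u_1$ is the image of a non-plain element. Hence there are at most $3|M|$ chains.

Put every non-plain element of $V$ into $U$, with $\bar u=u$. From each chain, put $u_1$ into $U$. Whenever $u_i$ is put into $U$, let $j$ be the last index with $r(u_j)=r(u_i)$, set $\bar u_i=u_j$, and put $u_{j+1}$ into $U$ if $j<k$. The elements taken from one chain have distinct colours, so

$$|U|\le3|M|(1+|Q|)\le c^2\ell.$$

The map $u\mapsto\bar u$ is injective, preserves colours and does not increase depth. If $\bar u$ is not terminal, then $\pi(\bar u)\in U$: it is non-plain, or first in a chain, or the next element taken from the chain of $u$.

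Now let $u\in U$ be inductive. If $\mathrm{ch}(\bar u)$ is in $\mathcal F$ or contains at most one commoner, it is therefore included in $U$, and we define the birth by (a).

Treat the remaining $u$ one after another. For these, $\bar u=u$ is terminal and $\mathrm{ch}(u)\notin\mathcal F$ contains at least two commoners. Form $S_u$ by replacing each commoner with a king of the same colour, keeping all members distinct. After all but two commoners have been replaced, the last two replacements can still produce at least

$$\binom{\ell-n}{2}\ \ge\ \frac{\ell^2}{8}\ >\ c\ell$$

different sets. We must avoid $\mathcal F$ and the sets $S_{u'}$ already fixed. Only a terminal $u'$ can have $S_{u'}\subseteq K$, so at most $|\mathcal F|+|M|\le c\ell$ choices are excluded. Any other choice gives (b).

The births are pairwise distinct. Each member of $S_u$ has smaller depth in $I$ than $u$, so ordering $U$ by depth gives the required enumeration. ∎

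### Main proof

Let $v$ give the closed subschemata their truth values in the expansion. Colour each element by the open subschemata it satisfies. Every set of at most $n$ elements then has an *original* table, which is legal. Each demand is realized by some original table. Choose one, and call its underlying set the *witness* of the demand.

**Choice of $\ell$.** The $|Q|+1$ intervals $(c^j,c^{j+1}]$, for $2\le j\le|Q|+2$, are disjoint. One of them does not contain the size of any colour class. Take $\ell=c^j$ for this interval, and let $G$ be the set of colours with more than $\ell$ elements. Every colour in $G$ then has more than $c\ell$ elements, and every commoner has a colour in $G$.

**Choice of $\mathcal F$ and $M$.** Let $\mathcal F$ consist of the sets $\mathrm{ch}(a)$ for inductive kings $a$, the witnesses of the demands of kings, and the witnesses of closed demands. Then

$$|\mathcal F|\le(m+1)|K|+m\le3m|Q|\ell,\qquad \Bigl|K\cup\bigcup\mathcal F\Bigr|\le4mn|Q|\ell .$$

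No slot over a set outside $\mathcal F$ is a king. Hence:

$(\ast)$ In the original table of a set outside $\mathcal F$, all slots have colours in $G$.

Each colour in $G$ has at least $3mn$ elements outside $K\cup\bigcup\mathcal F$. Among these, choose disjoint sets $P_{i,\chi}$, for $i\in\mathbb Z/3\mathbb Z$ and each block $\chi$, each containing $n$ elements of every colour in $G$. Call their members *helpers*.

Let $M$ consist of $K\cup\bigcup\mathcal F$ and the helpers. Then $|M|\le7mn|Q|\ell$, so $|\mathcal F|+|M|\le c\ell$. Lemma 1 gives a set $U$ with a birth function, and $|U|\le c^2\ell\le N$. We regard $U$ as an abstract coloured set and define tables on its subsets.

**Substitute witnesses.** Put $\mathrm{grp}(a)=i$ if $a$ belongs to some $P_{i,\chi}$, and $\mathrm{grp}(a)=0$ for all other commoners. Let $(a,\chi)$ be a demand of a commoner $a\in U$ whose witness $W$ is outside $\mathcal F$ and contains another commoner. Replace the commoners of $W\setminus\{a\}$ with distinct helpers of the same colours from $P_{\mathrm{grp}(a)+1,\chi}$. The result is a subset of $U$, the *substitute* for $(a,\chi)$.

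On the commoners of this set, $\mathrm{grp}$ takes exactly the values $\mathrm{grp}(a)$ and $\mathrm{grp}(a)+1$, and takes the first only at $a$. Since we work modulo 3, the set determines $a$. Its other commoners then determine $\chi$. So different demands have different substitutes. Every substitute contains a helper and at least two commoners. It is therefore neither in $\mathcal F$ nor of the form $S_u$.

**Tables.** A set $S\subseteq U$ with $|S|\le n$ receives:

1. a copy of the original table of $\mathrm{ch}(\bar u)$, if $S=S_u$ in case (b);
2. a copy of the original table of $W$, if $S$ is a substitute obtained from $W$;
3. its own original table otherwise.

The first two cases are disjoint and unambiguous. Neither applies to a set in $\mathcal F$, a set with exactly one commoner, or a set $S_u$ of case (a).

**Verification.** All these tables are legal. Closed demands and demands of kings keep their witnesses, which are in $\mathcal F$. A demand of a commoner $a\in U$ keeps its witness if that set is in $\mathcal F$ or has $a$ as its only commoner. Otherwise it is realized by its substitute. This proves (C1).

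By Lemma 1 and the choice of tables, the birth of $u$ has colour $r(\bar u)=r(u)$. Every set outside $\mathcal F$ carries a copy of the original table of a set outside $\mathcal F$, so by $(\ast)$ its slots have colours in $G$. A slot with a colour outside $G$ therefore lies over a set in $\mathcal F$, has its original colour, and is a king $a$. As $a\in M$ and $\mathrm{ch}(a)\in\mathcal F$, this slot is the birth of $a$. This proves (C2).

No set in $\mathcal F$ contains a helper. So all helpers are clean, and (C3) holds.

Finally, $v$ and the types of the elements of $U$ are their true values in $I$. If no colour in $G$ has the data type $\theta$, then all elements of type $\theta$ are kings and lie in $U$. Hence $I$ satisfies the census. ∎

## B Proof of Theorem 2

**Lemma 2.** *Let $U$ have a birth function and let $I\in\mathfrak I$. Every injection of the data elements of $U$ into $I$ extends to an injection $\iota:U\to I$ such that $\iota(u)=f^I(\iota(\vec a))$ whenever the birth of $u$ is $f(\vec a)$.*

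*Proof.* Define $\iota$ by this equation along the enumeration of $U$. Suppose that $\iota$ is injective before $u$. By Condition 2 of Definition 1, the value $\iota(u)$ does not depend on the representative $f(\vec a)$. By the same condition, $\iota(u)=\iota(u')$ for an earlier $u'$ would make their births equal, which is excluded. ∎

**Lemma 3.** *Let an expansion of an interpretation be coloured so that the base subschemata and the atoms $d_x$ have the values prescribed by $v$ and the colours. If all resulting tables are legal and all demands are realized, then every subschema has its prescribed value.*

*Proof.* We use induction on subschemata. Consider a block with $X$-matrix $\psi$. By the induction hypothesis, $\psi$ holds under an assignment $\eta$ iff it is true in the table of $\eta(X)$. Hence the block holds (at $a$, if it is open) iff it is realized by some table. By the assumptions, this happens iff it is a demand. ∎

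### Main proof

The census provides a type-preserving injection of the data elements of $U$ into $I$. By Lemma 2 we may assume that $U\subseteq I$ and that each inductive element of $U$ is its own birth. We extend the colouring to $I$ so that every element outside $U$ has a colour in $G$.

If a data element outside $U$ has type $\theta$, the census cannot prescribe an exact number for $\theta$. So some colour in $G$ has type $\theta$, and we give the element this colour. Slots over subsets of $U$ are coloured by the tables of the core. By (C2), this agrees with the colours of $U$ and uses only colours in $G$ elsewhere.

For each $q\in G$, fix a clean element $a_q$ of colour $q$. Consider the sets $S\not\subseteq U$ with $|S|\le n$, in order of the largest depth of their members. When $S$ is reached, its members have been coloured. Define a colour-preserving injection $\sigma_S:S\to U$ as follows.

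- If $S\setminus U=\{a\}$, the colour of $a$ is $q$, and $a_q\notin S$, send $a$ to $a_q$ and fix the other members.
- Otherwise, send the members with colours in $G$ to distinct clean elements, using (C3). Fix the others, which lie in $U$.

Colour the slots over $S$ by copying the table of $\sigma_S(S)$. This set contains a clean element, so the new colours are in $G$. Each inductive element is a slot over exactly one set, so we obtain a well-defined colouring of $I$.

All tables are copies of tables of the core, hence legal. Closed demands and demands of elements of $U$ are realized within $U$. Let $(a,\chi)$ be a demand with $a\notin U$ of colour $q$. Then $(a_q,\chi)$ is realized on some $W\subseteq U$. The set $S=(W\setminus\{a_q\})\cup\{a\}$ falls under the first case above, so its table realizes $(a,\chi)$.

By (C3), every colour used occurs in $U$. For each inductive element $e$, the census thus provides an element $\lambda(e)$ that satisfies in $I$ the type of the colour of $e$. Let $\lambda$ fix the data elements. Then $\lambda(I)\in\mathfrak I$, and by (1) all base subschemata have their prescribed values in $\lambda(I)$. Interpret the symbols of $\mathcal D$ according to the colours. By Lemma 3, $\phi$ holds. ∎

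## C Proofs of Theorem 3 and Corollary 1

The call $\mathrm{Visit}(\{e\},U)$ treats each set $\{e\}\cup S$ of size at most $n$, with $S\subseteq U$, exactly once. So every run terminates, and every successful run builds a core. Conversely, any core with at most $N$ elements is built by following an enumeration that is valid for its birth function.

For the space bound, give each element a *record* containing:

- its colour;
- the blocks realized at it so far;
- whether it is still clean;
- whether it belongs to the set $Y$ of each of the at most $n$ pending calls.

There are at most $|Q|2^{m+n+1}$ records. Store the members of the current set $S$ individually. For all other elements, store only how many have each record. For the pool, store only the number of slots of each colour. Also store the closed blocks realized so far.

The procedure accesses the other elements in only three ways. It selects one according to its record, tests how many have a given record, or modifies all records uniformly when copying $Y$. It never consults an earlier table or birth. Each of these operations is simulated exactly on the counts, and the counts also determine the final tests and the census.

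There are at most $|\phi|n^n$ slots over a set. Hence every count is at most $(N+1)^n|\phi|n^n$ and has exponentially many bits. A table has exponential size and is checked by enumerating at most $n^n$ assignments per block. A census has exponentially many conjuncts, with numbers at most $N$. This proves Theorem 3.

By Theorems 1–3, one can compute finitely many census formulae whose disjunction is equisatisfiable with $\phi$. Conversely, every census formula can be written as a closed schema by expanding its counting quantifiers into blocks. This proves the first part of Corollary 1.

For the second part, replace each inductive quantifier of a census by a fresh free variable, and expand the counting quantifiers using equality and data quantifiers. The result is an equisatisfiable formula of $\mathfrak B$. If no data sort is relevant, there are no counting quantifiers to expand. Since the disjunction is finite, both kinds of semi-decidability transfer as well. ∎

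## D Proof of Theorem 4

**Upper bound.** In the propositional case a census only asks for a witness of each of its types. By Lemma 2 the algebra has enough elements for these witnesses to be distinct. The census is therefore satisfiable iff it is propositionally satisfiable, with distinct witnesses treated independently. Theorem 3 and Savitch's theorem give membership in EXPSPACE.

**Lower bound.** Take a deterministic one-tape machine for an EXPSPACE-complete language. On a given input it stays within cells $0,\dots,2^k-1$, where $k$ is polynomial in the input length. It moves its head at every step, and halts within $2^{O(2^k)}$ steps. The *content* of a cell is its symbol, together with the state if the head is there. Choose $k'=k+O(1)$ and $L=2^{k'}-1$ so that $2^L$ is at least $2^k$ plus twice the running time.

We use one sort with free constructors $0$, $s$ (unary) and $f,g,h$ (binary). Monadic predicates encode in binary a position $\mathit{pos}(x)<2^k$, a level $\mathit{lev}(x)\le L$ and a content $\mathit{con}(x)$. Equality and successor on these numbers have Boolean formulae of polynomial size. There are four more predicates $J,T,F,B$, and the elements of $T$ are called *tokens*. The schema is the conjunction of the following statements, each universally closed.

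1. *Initial tokens.* $J(0)$ and $\mathit{pos}(0)=0$. Also $J(s(x))\Leftrightarrow(J(x)\wedge \mathit{pos}(x)<2^k-1)$, and $J(s(x))\Rightarrow \mathit{pos}(s(x))=\mathit{pos}(x)+1$. The predicate $J$ fails on $f(x,y)$, $g(x,y)$ and $h(x,y)$. If $J(x)$, then $\mathit{con}(x)$ is the initial content of cell $\mathit{pos}(x)$.

2. *Tokens.* $T(0)$, $\ T(s(x))\Leftrightarrow J(s(x))$, $\ \neg T(h(x,y))$, and $T(f(x,y))\Leftrightarrow T(g(x,y))$.

3. *Moves.* If $T(f(x,y))$, then $T(x)$, $T(y)$, $\mathit{pos}(f(x,y))=\mathit{pos}(x)$ and $\mathit{pos}(g(x,y))=\mathit{pos}(y)=\mathit{pos}(x)+1$. Moreover, exactly one of $\mathit{con}(x),\mathit{con}(y)$ carries the head, the machine moves it to the other cell, and the resulting contents are $\mathit{con}(f(x,y))$ and $\mathit{con}(g(x,y))$.

4. *Final tokens.* $T(x)\wedge\neg F(x)\Rightarrow\exists y\,(T(f(x,y))\vee T(f(y,x)))$, and $F(x)\wedge F(y)\wedge \mathit{pos}(x)=\mathit{pos}(y)\Rightarrow x\simeq y$.

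5. *Size bound.* $T(x)\Rightarrow B(x)\wedge \mathit{lev}(x)=0$. At most one element of $B$ has level $L$. Finally,
$$B(x)\wedge \mathit{lev}(x)<L\ \Rightarrow\ \exists y\bigvee_{t\in\{h(x,y),\,h(y,x)\}}\bigl(B(t)\wedge \mathit{lev}(t)=\mathit{lev}(x)+1\bigr).$$

6. *Acceptance.* Some token carries an accepting state.

This is a closed two-variable schema of polynomial size.

Suppose that the machine accepts. Represent cell $i$ initially by $s^i(0)$. At each move, replace the tokens $x,y$ of the two cells involved with $f(x,y),g(x,y)$. Let $T$ contain all tokens created and $F$ those of the last configuration. Let level 0 of $B$ be $T$. Obtain each further level by pairing off the previous one under $h$, using $h(x,x)$ for a leftover element. The levels are disjoint, and level $L$ is a singleton because $|T|\le2^L$. All six statements hold.

Conversely, take a model. By statement 5, each level of $B$ below $L$ has at most twice as many elements as the next, so $T$ is finite. Call $(x,y)$ a *step* if $T(f(x,y))$ holds. This step *consumes* $x$ and $y$. We make $f(x,y)$ a successor of $x$, and $g(x,y)$ a successor of $y$.

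By statements 1–3, the tokens at position $i$ form a finite tree under this successor relation, with root $s^i(0)$. By statement 4, every leaf is in $F$, so there is only one leaf and the tree is a path. Different steps consuming a token would give it different successors. Hence each token is consumed at most once.

Starting with the initial tokens, perform the steps in order of the depth of $f(x,y)$. When a step is reached, its two tokens have been created and not yet consumed. They are thus the current tokens of their cells, and by statement 3 the step is a move of the machine. Every token appears in this computation, so by statement 6 the machine accepts. ∎

## E Proof of Theorem 5

**The reduction.** View the quantifier-free schema as a closed schema, and define $Q$ and $c$ accordingly. Guess a valuation $v$, a coloured set $U$ with $|U|\le c^4$, a birth function with a representative $f(\vec a)$ for each birth, and values in $U$ for the parameters.

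Reading truth values from $v$ and the colours, check that $\psi_0$ holds. For each $u$ with birth $f(\vec a)$, check also that all rules for $f$ hold as equivalences, with $\vec x$ read as $\vec a$ and $f(\vec x)$ as $u$. Output the conjunction of:

- the closed base subschemata, signed according to $v$;
- $\theta_u(A_u)$ for each $u\in U$, where $\theta_u$ is the type of $u$ and $A_u$ is a fresh variable;
- $A_u\not\simeq A_{u'}$ for distinct data elements $u,u'$ of the same sort.

This takes exponential time, and the output is in $\mathfrak B$.

Suppose that the schema has a model, coloured by truth values. Apply Lemma 1 with $\ell=c^2$. Let $\mathcal F$ consist of the sets $\mathrm{ch}(a)$ for inductive kings $a$, and let $M$ consist of $K\cup\bigcup\mathcal F$ and the parameter values. The hypothesis holds, since $|\mathcal F|+|M|\le(n+2)|Q|\ell+n\le c\ell$.

Each inductive $u\in U$ has the colour of $\bar u$. The arguments of its birth have the same colours and equalities as those of $\bar u$. So the checks succeed, and the assignment $A_u\mapsto u$ satisfies the output.

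Conversely, let $I$ satisfy an output under $A_u\mapsto e_u$. By Lemma 2, extend the map $u\mapsto e_u$ on data elements to an injection $\iota$. Put $\lambda(\iota(u))=e_u$ for $u\in U$, and let $\lambda$ fix everything else. By (1), $\iota(u)$ satisfies $\theta_u$ in $\lambda(I)$.

Take an expansion of $\lambda(I)$ that satisfies the rules. By induction along the enumeration of $U$, and for each $u$ along the order on $\mathcal D$, the atom $d_{\iota(u)}$ has the value given by the colour of $u$. Hence $\psi_0$ holds at the images of the parameter values.

In the propositional case, Lemma 2 allows the $A_u$ to take distinct values. Testing an output is then a propositional satisfiability test, which gives membership in NEXPTIME.

**Lower bound.** The following problem is NEXPTIME-complete [4]: given tiles, horizontal and vertical compatibility relations, and the first $k$ tiles of the first row, decide whether the $2^k\times2^k$ torus can be tiled.

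Use natural numbers, and lists with free constructors $\mathit{nil}$ and $\mathit{cons}(x,y,z)$, where $x,y$ are numbers and $z$ is a list. Monadic predicates give each number a tile and a $2k$-bit value $\mathit{val}$, read as a point of the torus. They give each list a $(4k+1)$-bit value $\mathit{cnt}$.

Let $\mathit{ok}(x,y)$ state that the tiles of $x$ and $y$, placed at $\mathit{val}(x)$ and $\mathit{val}(y)$, violate no adjacency or initial condition. This is a Boolean formula of polynomial size. With overflow forbidden, take the rules

$$\begin{aligned}
\mathit{num}_0&\to \mathit{val}(0)=0,\\
\mathit{num}_{s(x)}&\to \mathit{num}_x\wedge \mathit{val}(s(x))=\mathit{val}(x)+1,\\
\mathit{chk}_{\mathit{nil}}&\to \mathit{cnt}(\mathit{nil})=0,\\
\mathit{chk}_{\mathit{cons}(x,y,z)}&\to \mathit{chk}_z\wedge \mathit{num}_x\wedge \mathit{num}_y\wedge \mathit{ok}(x,y)\\
&\qquad\wedge \mathit{cnt}(z)=4^k\,\mathit{val}(x)+\mathit{val}(y)\\
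&\qquad\wedge \mathit{cnt}(\mathit{cons}(x,y,z))=\mathit{cnt}(z)+1,
\end{aligned}$$

and the matrix $\mathit{chk}_A\wedge \mathit{cnt}(A)=16^k$.

The atom $\mathit{num}_x$ forces $x=s^{\mathit{val}(x)}(0)$, so each point has a single tile. The counter forces $A$ to list every pair of points, so a model yields a tiling. Conversely, a tiling yields a model by taking for $A$ the list of all pairs in counter order. ∎

## F Proof of Proposition 1

For (i) and (ii) we reduce from the tiling problem for $\mathbb N^2$, which is undecidable [4]. Use a free constructor $f$ from pairs of natural numbers to a second inductive sort, and state that every $f(x,y)$ carries exactly one tile. Let $H(t,t')$ and $V(t,t')$ express horizontal and vertical compatibility of the tiles of $t$ and $t'$.

(i) Add $\forall x\exists y\,d_{f(x,y)}$ and

$$\forall x,x',y\ \bigl(d_{f(x,x')}\Rightarrow H(f(x,y),f(x',y))\wedge V(f(y,x),f(y,x'))\bigr).$$

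A tiling gives a model in which $d$ encodes the successor relation. In any model, choose $a_0,a_1,\dots$ with $d_{f(a_i,a_{i+1})}$ for all $i$. The tiles of the elements $f(a_i,a_j)$ then tile $\mathbb N^2$. The analogous fact for relational structures is proved in [12].

(ii) Add instead

$$\forall x,y\ \bigl(H(f(x,y),f(s(x),y))\wedge V(f(x,y),f(x,s(y)))\bigr),$$

which states the tiling conditions directly.

(iii) Let three functions from the inductive sort of natural numbers to the integers describe the state and counters of a two-counter machine. Take the rules $d_0\to\mathit{init}(0)$ and $d_{s(x)}\to d_x\wedge\mathit{step}(x,s(x))$, where $\mathit{init}$ and $\mathit{step}$ are the Presburger formulae for the initial configuration and the transition relation. Let $\mathit{halt}$ describe the halting state. Then $d_A\wedge\mathit{halt}(A)$ is satisfiable iff the machine halts. ∎
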